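\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\La}{\Lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{\sc #1}:\ }

\begin{document}
\title{\Large\bf Edge Statistics and Spectral Radius of Complex Random Matrices
with Tail Exponent $2<\al\leq 8/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the large-$N$ eigenvalue statistics at the edge of the circular law for
complex $N\times N$ matrices with heavy tails. The entries are independent copies of a
variable of finite variance, whose distribution is invariant under multiplication by $i$
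and has a power tail with exponent $2<\al\leq 8/3$. On the scale $N^{4/\al-2}$ the
eigenvalues converge to a mixture of determinantal processes, with a kernel given
explicitly in terms of the largest matrix entries. The spectral radius exceeds one by an
amount of order $N^{4/\al-2}\log N$. To leading order this amount is fixed by the single
largest entry and has a Fr\'echet distribution. We also find the law of the correction.
The proof compares the characteristic polynomial on a contour with that of a complex
matrix model which is solvable at finite $N$.
\end{abstract}

\section{Introduction}

The characteristic polynomial of a complex random matrix is often easier to handle than
its eigenvalues. For models whose weight factorizes in the eigenvalues, Akemann and
Vernizzi \cite{AV} expressed all averaged products of characteristic polynomials through
orthogonal polynomials in the plane and their kernel. In the Ginibre ensemble \cite{Gin}
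they found that the mean square of the $l$-th coefficient has a limit at fixed $l^2/N$,
the scaling of Berenstein, Maldacena and Nastase (BMN) \cite{BMN}. They asked how generic
this limit is, and whether the kernel at strong non-hermiticity is universal.

The two questions meet at the boundary of the spectrum, because the Ginibre edge kernel
is, up to weight factors, the Laplace transform of this BMN limit. Moreover the mean
square of each coefficient is the same for all matrices with independent centred entries
of a given variance. One could therefore suspect that a finite variance fixes the edge
statistics. We will show that it does not, and we will compute what replaces the Ginibre
edge when the tails of the entries are heavy.

On the macroscopic scale a finite variance is sufficient. It implies the circular law
\cite{TV10}. It also implies that the spectral radius tends to one, as was proved with
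characteristic polynomials by Bordenave, Chafa\"\i\ and Garc\'\i a-Zelada \cite{BCG},
following \cite{BCCT}; see \cite{Han} for finite rank perturbations. With infinite
variance the limiting density itself changes \cite{BCC}. The microscopic results need
more moments. Edge universality was proved by Cipolloni, Erd\H os and Schr\"oder
\cite{CES} for entries with all moments finite, after the four moment theorem of
\cite{TV15}, and by He \cite{He} for sparse directed graphs. The Gumbel law for the
Ginibre spectral radius \cite{Rider} was extended to light tails in \cite{CEX}. In the
bulk, $4+\ep$ moments are known to suffice \cite{Osman}. For hermitian matrices the
effect of heavy tails is well understood: the Tracy--Widom law needs a tail lighter than
$t^{-4}$ \cite{LY}, and for smaller tail exponents the largest eigenvalues simply follow
the largest entries \cite{Sos,ABP}. We know of no published limit law for the edge
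eigenvalues, or for the fluctuations of the spectral radius, in the non-hermitian range
considered here.

In this article the tail exponent lies in $(2,8/3]$, and the law of the entries is
invariant under multiplication by $i$. The mechanism differs from the hermitian one. A
large entry is a nilpotent perturbation, and it does not carry an eigenvalue of its own.
Instead it acts on the eigenvalues all along the unit circle. Related effects of large
perturbations of rank one are known on the macroscopic scale \cite{Tao}. Here infinitely
many entries contribute in the limit, and together they produce a random weight function
for a determinantal process.

Our technique has three parts. The first is a solvable product of matrices, which we
treat with the relation of Kieburg and K\"osters \cite{KK} for bi-unitarily invariant
ensembles. The second is a bound on its resolvent, obtained from the averaged logarithm
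of the characteristic polynomial. The third is a Lindeberg replacement \cite{Cha}, with
the interpolation of \cite{KY} and a smooth cutoff in the spirit of \cite{TV11}. We apply
it directly to the non-hermitian resolvent on a contour. The cutoff is an entrywise
$\ell^p$ norm, which controls its own variation; a similar property of sums of fourth
powers was used in \cite{He}. As a result no local law and no bound on the least singular
value is needed for the heavy-tailed matrix.

The plan is as follows. In Section \ref{main} we state the Theorem, reduce it to three
Propositions and deduce the law of the spectral radius. Section \ref{finiteN} solves the
auxiliary model at finite $N$, and Section \ref{largeN} gives its microscopic limit. In
Section \ref{ratios} we relate it to a Gaussian matrix with a few large entries. Section
\ref{univ} removes the Gaussian assumption, and Section \ref{concl} contains our
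conclusions.

\section{Eigenvalues at the edge}\label{main}

Let $J=N^{-1/2}(x_{ab})$ be an $N\times N$ matrix, where the $x_{ab}$ are independent
copies of a complex random variable $x$. We assume that $x$ and $ix$ have the same law,
and that
\begin{equation}
\E|x|^2=1,\qquad \lim_{t\to\infty}t^{\al}\,\PP(|x|>t)=c_0\in(0,\infty),\qquad
2<\al\leq \tfrac83 .
\label{ass}
\end{equation}
The symmetry holds for rotationally invariant laws, and also when the real and imaginary
parts of $x$ are independent, symmetric and equally distributed. We define
\begin{equation}
\delta\equiv c_0^{2/\al}N^{4/\al-2},\qquad L\equiv\log\frac1\delta,\qquad
\gamma\equiv\lim_{N\to\infty}\frac1{N\delta^2}=
\begin{cases}0,&\al<8/3,\\ c_0^{-3/2},&\al=8/3.\end{cases}
\end{equation}
Fix $z_0$ with $|z_0|=1$. The microscopic coordinate $\zeta$ is given by
$z=z_0e^{\delta\zeta}$, modulo $2\pi i/\delta$. The eigenvalues $z_j$ correspond to
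points $\zeta_j$.

Let $\xi^N_1\geq\xi^N_2\geq\ldots$ be the ordered values of $|x_{ab}|^2/(N^2\delta)$. By
eq.~(\ref{ass}) they converge in law to the points $\xi_1>\xi_2>\ldots$ of a Poisson
process with on average $y^{-\al/2}$ points in $(y,\infty)$. Almost surely
$\sum\xi_i=\infty$ and $\sum\xi_i^2<\infty$, and the compensated sum
\begin{equation}
\mu\equiv\lim_{y\to0}\Big(\sum_{\xi_i>y}\xi_i-\frac{\al}{\al-2}\,y^{1-\al/2}\Big)
\end{equation}
exists. We form the random entire function
\begin{equation}
\Psi(t)\equiv e^{\mu t-\gamma t^2/2}\prod_{i=1}^\infty(1+\xi_it)\,e^{-\xi_it}.
\label{Psi}
\end{equation}
Given $\xi$, let $w$ be the density of
$\mu+\sqrt\gamma\,\mathcal N+\sum_i\xi_i(\mathcal E_i-1)$. Here $\mathcal N$ is standard
normal, the $\mathcal E_i$ are standard exponential, and all are independent. Thus
$\int e^{-tu}w(u)du=1/\Psi(t)$ for $t>-1/\xi_1$.

\head{Theorem} Under the above assumptions the following limits hold in law as
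$N\to\infty$, each of them jointly with $(\xi^N_i)\to(\xi_i)$.

\smallskip\noindent
(a) The point process $\sum_j\delta_{\zeta_j}$ converges in the vague topology. Given
$\xi$, the limit is determinantal with respect to $d^2\zeta$, with kernel
\begin{equation}
K(\zeta,\bar\zeta')=\frac1\pi\,\big[w(2\re\zeta)\,w(2\re\zeta')\big]^{\frac12}
\int_0^\infty dt\ \Psi(t)\,e^{-t(\zeta+\bar\zeta')} .
\label{kernel}
\end{equation}
(b) For every real $y$, the number of eigenvalues with
\begin{equation}
\log|z_j|^2>\delta\,\xi^N_1\,(L-\log L+y)
\end{equation}
converges. Given $\xi$, the limit is Poisson distributed with mean
$e^{-y}/\Psi'(-1/\xi_1)$.

\medskip
Some comments are in order. If we formally put $\xi_i=\mu=0$ and $\gamma=1$, then
eq.~(\ref{kernel}) becomes the error function kernel at the Ginibre edge. In our case $w$
is a random P\'olya frequency function \cite{Sch}, and its right tail is exponential
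instead of Gaussian. The restriction $\al\leq8/3$ means that $\delta$ is at least of the
order of the Ginibre scale $N^{-1/2}$.

The scale $\delta$ has a simple origin. Write $R=R(J)=(z-J)^{-1}$, and let $e_{ab}$ be a
matrix unit. Then
\begin{equation}
\det[z-J-he_{ab}]=\det[z-J]\,(1-hR_{ba}).
\label{rank1}
\end{equation}
We will see that near the edge the off-diagonal elements of $R$ are essentially bounded
by
\begin{equation}
\La\equiv(N\delta)^{-1/2}\asymp N^{1/2-2/\al},
\end{equation}
and the largest entries of $J$ have modulus exactly $(\xi^N_i)^{1/2}/\La$.

\head{Proof} We proceed in three steps. Since $\al>2$, we can fix an exponent $p\leq3$
with $\al<p<2\al/(4-\al)$. In exponents of $N$, the letters $c$ and $C$ denote positive
constants which depend only on $\al$ and $p$ and may change from line to line. In
particular
\begin{equation}
\delta,\ \La\leq N^{-c},\qquad N\La^p\geq N^{c}.
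\label{scales}
\end{equation}
We fix $\ep>0$ so small that $C\ep<c/2$ in the finitely many places where this is needed,
and then an even integer $q>50/(\ep(p-\al))$. Constants which do not appear in exponents
of $N$ may depend on everything except $N$. ``With high probability'' means with
probability tending to one.

\medskip\noindent{\it Step 1: the large entries.}
We call an entry large if $|x_{ab}|^2/(N^2\delta)>N^{-\ep}$. We write $J=A+X$, where $A$
consists of the $k$ large entries. We have
$N^2\PP(|x|^2>N^2\delta y)\leq Cy^{-\al/2}$ for all $y>0$. Hence, with high probability,
$k\leq N^{2\ep}$ and the $2k$ row and column indices of the large entries are all
distinct.

Given $A$, the matrix $X$ vanishes at the large positions and has independent,
identically distributed entries elsewhere. By symmetry $\E X_{ab}=\E X_{ab}^2=0$; this is
the only use of the symmetry. Denoting their variance by $\sigma^2/N$, integration of the
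tail gives
\begin{equation}
1-\sigma^2\asymp\delta N^{\ep(\al-2)/2},\qquad
\E|X_{ab}|^p\leq CN^{-2-\ep(p-\al)/2}\La^{-p}.
\label{trunc}
\end{equation}
From now on $\xi^N=(\xi^N_1,\ldots,\xi^N_k,0,\ldots)$, and we put
\begin{equation}
\mu_N\equiv\sum_{i\leq k}\xi^N_i+\frac{\log\sigma^2}{\delta}
=\sum_{i\leq k}\xi^N_i-\E\sum_{i\leq k}\xi^N_i+o(1).
\label{muN}
\end{equation}
The terms with $\xi^N_i\leq y$ contribute $O(y^{2-\al/2})$ to the variance of $\mu_N$ and
to $\E\sum(\xi^N_i)^2$, uniformly in $N$. For the terms with $\xi^N_i>y$ we have the
Poisson limit, and the mean of their sum converges. Therefore
$(\mu_N,\xi^N)\to(\mu,\xi)$ in law in $\mathbb R\times\ell^2$.

We call deterministic data $\xi^N_1\geq\ldots\geq\xi^N_k>N^{-\ep}$ {\it admissible} if
\begin{equation}
k=O(N^{2\ep}),\qquad \mu_N\to\mu,\qquad \xi^N\to\xi\ \mbox{ in }\ell^2,\qquad
\xi_1>\xi_2,\qquad \sum_i\xi_i=\infty .
\label{adm}
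\end{equation}
By Skorokhod's representation and dominated convergence, it suffices to prove (a) and (b)
for $A+X$, where $A$ is any deterministic sequence with admissible data and $2k$ distinct
indices.

\medskip\noindent{\it Step 2: two comparison matrices.}
Let $Y$ have independent circular complex Gaussian entries with the same variances as
$X$. The first comparison matrix is $A+Y$. The second is
\begin{equation}
M\equiv G\,S_1\cdots S_k,\qquad S_i\equiv\big(1+g_ig_i^\dagger/\tau_i\big)^{1/2}.
\label{Mdef}
\end{equation}
Here $G$ is an $N\times N$ Ginibre matrix with entries of variance $\sigma^2/N$, the
$g_i$ are standard complex Gaussian vectors, and $\tau_i$ is a Gamma variable of shape
$1/(\delta\xi^N_i)$. All of them are independent.

We compare these matrices on a contour $\CC$ in the variable $\zeta$, by means of an
observable $f$.
\begin{itemize}
\item[(a)] $\CC$ is the circle $|\zeta|=r$ with $r\geq1$ fixed. We put
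$\pi_m=\sum_{|\zeta_j|<r}\zeta_j^m$ and
$f={\bf 1}\{\pi_0=n\}\,\phi(\pi_1,\ldots,\pi_n)$, where $n\geq0$ and
$\phi:\mathbb C^n\to[0,1]$ is smooth with compact support.
\item[(b)] $\CC$ is the closed curve $2\re\zeta=u_N\equiv\xi^N_1(L-\log L+y)$, of length
$2\pi/\delta$. Here $\pi_0$ is the number of points with $2\re\zeta_j>u_N$, and
$f={\bf 1}\{\pi_0=n\}$.
\end{itemize}
Suppose that $J_1,J_2$ have no eigenvalue on $\CC$, and that
$D=\det[z-J_1]/\det[z-J_2]$ satisfies $|D-1|\leq\frac12$ there. The argument principle
gives
\begin{equation}
\pi_0(J_1)=\pi_0(J_2),\qquad
\pi_m(J_1)-\pi_m(J_2)=-\frac{m}{2\pi i}\oint_\CC d\zeta\ \zeta^{m-1}\log D ,
\label{arg}
\end{equation}
where the second relation refers to case (a). We denote by $\Omega$ and $\Omega'$ the
sets of points within distance $L^{-1/4}$ and $\frac12L^{-1/4}$ of $\CC$, respectively.

For functions and matrix-valued functions on $\CC$ we use the norms
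\begin{equation}
\|\varphi\|\equiv C_q\Big(\int_\CC|d\zeta|\,\big(|\varphi|^q+|\varphi'|^q\big)\Big)^{1/q},
\qquad \|R\|_p\equiv\Big(\sum_{i,j}\|R_{ij}\|^p\Big)^{1/p}.
\label{norms}
\end{equation}
By Sobolev's inequality on arcs of unit length, $C_q$ can be chosen independently of $N$
so that $\sup|\varphi|\leq\|\varphi\|$ and $\|\varphi\psi\|\leq\|\varphi\|\,\|\psi\|$. We
set $\|R\|_p=\infty$ if there is an eigenvalue on $\CC$. Finally let
\begin{equation}
Q\equiv N^{2+\ep(p-\al)/4}\La^p .
\label{Q}
\end{equation}
The following statements hold for admissible data. They are proved in Sections
\ref{largeN}, \ref{ratios} and \ref{univ}.

\head{Proposition 1} The limits (a) and (b) hold for $M$. With high probability $M$ has
no eigenvalue in $\Omega$.

\head{Proposition 2} The matrices $A+Y$ and $M$ can be coupled so that, with high
probability,
\begin{equation}
\sup_\CC\left|\frac{\det[z-A-Y]}{\det[z-M]}-1\right|\leq N^{-c}
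\qquad\mbox{and}\qquad \|R(A+Y)\|_p^p\leq Q .
\end{equation}

\head{Proposition 3} We have
\begin{equation}
\E f(A+X)\geq\E\big[f(A+Y)\,{\bf 1}\{\|R(A+Y)\|_p^p\leq Q\}\big]-o(1).
\end{equation}

\medskip\noindent{\it Step 3: conclusion.}
The three Propositions and eq.~(\ref{arg}) give $\liminf\E f(A+X)\geq\lim\E f(M)$. In
case (b) this is a lower bound for the probability of each value $n$. The bounds add up
to one, so (b) follows.

In case (a) we regard $(\pi_1,\ldots,\pi_{\pi_0})$ as a point of the disjoint union of
the spaces $\mathbb C^n$. Approximating indicator functions from below, we obtain the
lower bound of the portmanteau theorem for every open set, and hence convergence in law.
The first $n$ power sums determine an unordered set of $n$ points continuously. Thus the
points in $|\zeta|<r$ converge in law for every $r$, which is (a). \hfill$\square$

\head{Corollary} Under the assumptions of the Theorem, let $\rho=\max_j|z_j|$ and
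$x_*=\max_{a,b}|x_{ab}|$. Then, in law,
\begin{equation}
\frac{N^2}{x_*^2}\log\rho^2-L+\log L\ \longrightarrow\
\mathcal G-\log\Psi'(-1/\xi_1),
\label{gumbel}
\end{equation}
where $\PP(\mathcal G\leq y)=\exp[-e^{-y}]$ and $\mathcal G$ is independent of $\xi$. In
particular
\begin{equation}
\rho-1=\Big(1-\frac2\al+o(1)\Big)\frac{\log N}{N^2}\,x_*^2\quad\mbox{in probability},
\qquad
\PP\Big(\rho\leq1+\frac{\delta L}{2}\,s\Big)\to e^{-s^{-\al/2}}\quad(s>0).
\end{equation}

\medskip
Indeed, eq.~(\ref{gumbel}) is obtained from the probability that the number in (b)
vanishes, because $\delta\xi^N_1=x_*^2/N^2$. The other two statements follow from
$L\sim(2-4/\al)\log N$ and from the law of $\xi_1$.

\section{Explicit results for finite $N$}\label{finiteN}

We show that $M$ is a complex matrix model with a factorized, rotationally invariant
eigenvalue weight, as considered in \cite{AV}.

The matrix $M$ has a density $P$ which is invariant under left and right multiplication
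by unitary matrices. Define
\begin{equation}
I(z_0',\ldots,z_{N-1}')\equiv\int d\mathsf n\ P\big(\diag(z')+\mathsf n\big),
\end{equation}
where $\mathsf n$ runs over the strictly upper triangular matrices. By invariance $I$
depends only on the moduli of its arguments. The Schur decomposition shows that the
eigenvalue density is proportional to $|\Delta_N|^2I$, with $\Delta_N$ the Vandermonde
determinant. On the other hand, let $d_0,\ldots,d_{N-1}>0$ be the diagonal of the
triangular factor in the QR decomposition of $M$. The Jacobian of that decomposition
shows that the $d_j^2$ have a density proportional to $I(d)\prod_j(d_j^2)^{N-1-j}$. The
law of the $d_j$ thus determines that of the eigenvalues; compare \cite{KK}.

The $d_j$ are multiplicative. Indeed the unitary factor in the QR decomposition of $S_k$
can be absorbed into $GS_1\cdots S_{k-1}$ without changing its law, and this can be
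repeated. For $G$ the variables $Nd_j^2/\sigma^2$ are independent Gamma variables of
shape $N-j$. For $S_i$, the product $d_0^2\cdots d_{j-1}^2$ is the leading principal
minor of order $j$ of $S_i^2$, which equals
$(\tau_i+|g_{i1}|^2+\ldots+|g_{ij}|^2)/\tau_i$. Ratios of consecutive partial sums of
independent Gamma variables are independent Beta variables. Hence the $\log d_j^2$ of
$S_i$ are independent exponential variables with rates $1/(\delta\xi^N_i)+j$.

For $M$ the variables $\delta^{-1}\log d_j^2$ are therefore independent, with the laws of
$\X_{j\delta}$, where
\begin{equation}
\X_t\equiv\frac1\delta\log\frac{\sigma^2\tau}{N}
+\sum_{i=1}^k\frac{\mathcal E_i}{1/\xi^N_i+t},\qquad -1/\xi^N_1<t<N\delta ,
\label{Xt}
\end{equation}
and $\tau$ is an independent Gamma variable of shape $N-t/\delta$. Each summand is an
exponential tilt of the summand at $t=0$, and tilting commutes with convolution. So if
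$w_N$ is the density of $\X_0$, then $\X_t$ has the density $\Psi_N(t)e^{-tu}w_N(u)$,
where
\begin{equation}
\Psi_N(t)\equiv\frac1{\E e^{-t\X_0}}
=e^{\mu_Nt}\,\frac{\Gamma(N)}{N^{t/\delta}\,\Gamma(N-t/\delta)}
\prod_{i=1}^k(1+\xi^N_it)\,e^{-\xi^N_it}.
\label{PsiN}
\end{equation}
Consequently $d_j^2$ has a density proportional to $s^{N-1-j}\omega(s)$, with one
function $\omega$ for all $j$. It follows that $I$ factorizes, and the eigenvalue density
of $M$ is proportional to $|\Delta_N(z)|^2\prod_j\omega(|z_j|^2)$.

The orthogonal polynomials of a radial weight are the monomials. Normalizing $z^{N-1-j}$
in the coordinate $\zeta$ and dropping a phase which cancels in determinants, we find
that the points $\zeta_j$ of $M$ are determinantal with kernel
\begin{equation}
K_N(\zeta,\bar\zeta')=\frac1\pi\,\big[w_N(2\re\zeta)\,w_N(2\re\zeta')\big]^{\frac12}\
\delta\sum_{j=0}^{N-1}\Psi_N(j\delta)\,e^{-j\delta(\zeta+\bar\zeta')} .
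\label{KN}
\end{equation}
We can also expand $|\Delta_N|^2$ and integrate over the angles, as Kostlan did
\cite{Kos}. This shows that the unordered set $\{2\re\zeta_j\}$ has the law of the set of
independent variables $\X_{j\delta}$, $0\leq j<N$.

\section{The microscopic large-$N$ limit}\label{largeN}

In this Section we prove Proposition 1, together with a bound that is needed later.

\subsection{The kernel}

By Stirling's formula the ratio of Gamma functions in eq.~(\ref{PsiN}) tends to
$e^{-\gamma t^2/2}$. With eq.~(\ref{adm}) this gives $\Psi_N\to\Psi$ locally uniformly.
In particular $w_N(u)du\to w(u)du$ weakly. The function $\log\Psi_N$ is concave, and
\begin{equation}
(\log\Psi)'(t)=\mu-\gamma t-\sum_i\frac{\xi_i^2\,t}{1+\xi_it}\ \longrightarrow\ -\infty
\qquad(t\to\infty),
\end{equation}
because $\sum\xi_i=\infty$. Hence for every $\kappa>0$ and all large $N$
\begin{equation}
\Psi_N(t)\leq C_\kappa e^{-\kappa t},\qquad 0\leq t<N\delta .
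\label{decay}
\end{equation}
The Riemann sum in eq.~(\ref{KN}) thus converges locally uniformly to the integral in
eq.~(\ref{kernel}). All correlation measures therefore converge vaguely. By Hadamard's
inequality, the mass of the $m$-th one on the $m$-th power of a compact set is at most
$C^m$. This proves (a) for $M$. The limiting intensity is absolutely continuous, so in
case (a) the expected number of points in $\Omega$ tends to zero.

The function $\Psi$ has the meaning of a BMN limit. The formula of \cite{AV} for one
characteristic polynomial and one conjugate involves only the first $N+1$ radial moments
of the weight. For the $l$-th elementary symmetric function $c_l$ of the eigenvalues it
gives
\begin{equation}
\E|c_l(M)|^2=\frac{\Psi_N((l-1)\delta)}{\Psi_N(-\delta)}\ \longrightarrow\ \Psi(t)
\qquad(l\delta\to t).
\end{equation}
For $J$ the full average is $\E|c_l(J)|^2=N!/(N^l(N-l)!)\to e^{-\gamma t^2/2}$, as in the
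Ginibre ensemble. The dependence on $\xi$ is lost when we average over the large entries.

\subsection{The largest moduli}

Let $\tilde\X_t$ be $\X_t$ without the term $i=1$. Put
$\tilde\Psi_N(t)=\Psi_N(t)/(1+\xi^N_1t)$ and $t_*=-1/\xi^N_1$. Since $\xi_1>\xi_2$, the
variables $\tilde\X_{t_*}$ are well defined. They are tight, because their Laplace
transforms converge near the origin. Moreover
$\xi^N_1\tilde\Psi_N(t_*)\to\Psi'(-1/\xi_1)>0$. We integrate over $\mathcal E_1$ and
change the tilt from $t$ to $t_*$. For $t\geq0$ this gives
\begin{equation}
\PP(\X_t>u)=e^{-(t-t_*)u}\ \frac{\tilde\Psi_N(t)}{\tilde\Psi_N(t_*)}\
\E\min\Big(1,\,e^{(t-t_*)(u-\tilde\X_{t_*})}\Big).
\label{tail}
\end{equation}
The last factor lies between $\PP(\tilde\X_{t_*}\leq u)$ and $1$. At $u=u_N$ it tends to
one, uniformly in $t$. Furthermore $e^{t_*u_N}=\delta Le^{-y}$, and by
eq.~(\ref{decay})
\begin{equation}
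\sum_{j=0}^{N-1}e^{-j\delta u_N}\tilde\Psi_N(j\delta)\sim\frac1{\delta u_N}
\sim\frac1{\delta L\,\xi_1}.
\end{equation}
Hence $\sum_j\PP(\X_{j\delta}>u_N)\to e^{-y}/\Psi'(-1/\xi_1)$, and every term is
$O(\delta L)$. By independence this proves (b) for $M$. The limit is continuous in $y$,
so in case (b) too the expected number of points in $\Omega$ tends to zero. This
completes the proof of Proposition 1.

Finally let $u=2\re\zeta$. Rotation invariance and Jensen's formula, followed by
eqs.~(\ref{tail}) and (\ref{decay}), give
\begin{equation}
\E\log\big|\det[1-M/z]\big|=\frac\delta2\sum_{j=0}^{N-1}\int_u^\infty du'\,
\PP(\X_{j\delta}>u')\leq Ce^{-u/\xi^N_1}\Big(\frac1{1+|u|}+\delta\Big).
\label{logdet}
\end{equation}
This holds for any admissible data, uniformly for $u$ bounded below.

\section{Ratios of characteristic polynomials}\label{ratios}

We now prove Proposition 2. Put $\theta_i=(\xi^N_i)^{1/2}$,
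$\Theta=\diag(\theta_1,\ldots,\theta_k)$ and $\eta=N^{-\ep}$.

\subsection{Singular values and the averaged logarithm}

The product $S=S_1\cdots S_k$ preserves the span of the $g_i$ and is the identity on its
orthogonal complement. Let $s_1\geq\ldots\geq s_k$ be its singular values on the span. We
claim that with high probability
\begin{equation}
|\La s_i-\theta_i|\leq N^{-c},\qquad i=1,\ldots,k .
\label{sing}
\end{equation}
To see this, write $S_i=1+t_iv_iv_i^\dagger$ with $v_i=g_i/|g_i|$. By the concentration
of Gamma and Gaussian variables, with high probability $\La t_i=\theta_i+O(N^{-c})$ for
all $i$, and $|v_i^\dagger v_j|\leq N^{-1/2}\log N$ for all $i\neq j$. In the expansion
of $S$, the terms with two or more projections then have total norm at most
\begin{equation}
\sum_{m\geq2}(Ck/\La)^m(N^{-1/2}\log N)^{m-1}=O\big(\La^{-1}k^2\sqrt\delta\,\log N\big).
\end{equation}
Thus $\La S=\sum_i\theta_iv_iv_i^\dagger+O(N^{-c})$ in operator norm. The Gram matrix of
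the $v_i$ is $1+O(N^{-c})$, and eq.~(\ref{sing}) follows from Weyl's inequality.

For a deterministic matrix $\Sigma$ we define
\begin{equation}
\Phi(\Sigma)\equiv\E\log\big|\det[1-\Sigma G/z]\big| .
\end{equation}
This depends only on the singular values of $\Sigma$. For diagonal $\Sigma$ it is a
radial subharmonic function of each diagonal element. Hence $\Phi$ increases with every
singular value, and $\Phi\geq\Phi(0)=0$.

Let $\hat\Phi(\zeta)$ be the left-hand side of eq.~(\ref{logdet}) for the model with the
$k+1$ parameters $(1+\eta)^6\xi^N_i$ and $\xi^N_1/2$. These data are admissible, since
$\eta\sum_i\xi^N_i\to0$ by eqs.~(\ref{trunc}) and (\ref{muN}). On $\Omega$,
eq.~(\ref{logdet}) gives $\hat\Phi\leq C$ in case (a) and $\hat\Phi\leq C\delta$ in case
(b). In both cases
\begin{equation}
\int_\Omega d^2\zeta\ \hat\Phi(\zeta)\leq C .
\label{intPhi}
\end{equation}
We apply eq.~(\ref{sing}) to this enlarged model. Monotonicity and positivity of $\Phi$
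then show that
\begin{equation}
\Phi(\Sigma)\leq2\hat\Phi(\zeta)
\label{dom}
\end{equation}
whenever the singular values of $\Sigma$, in some order, are at most
$(1+\eta)^2\theta_i/\La$ for $i\leq k$, then $\theta_1/(2\La)$, and then $1,\ldots,1$.

\subsection{A bound on the resolvent}

For a square matrix put $|B|_*^2\equiv\tr BB^\dagger+|\tr B|^2$. If $g$ is a standard
complex Gaussian vector, then $\E|g^\dagger Bg|^2=|B|_*^2$. All $L^m$ norms of a Gaussian
polynomial of degree two are comparable, and $|g|$ is independent of $g/|g|$. For a
uniformly distributed unit vector $v$ in dimension $n\asymp N$ we obtain, using also the
Paley--Zygmund inequality,
\begin{equation}
\E|v^\dagger Bv|^q\leq C(|B|_*/N)^q,\qquad
\PP\big(|v^\dagger Bv|\geq |B|_*/(CN)\big)\geq1/C .
\label{forms}
\end{equation}

\head{Lemma} Let $\Sigma=\diag(s_1,\ldots,s_k,1,\ldots,1)$ be deterministic, with
$0\leq s_i\leq(1+\eta)\theta_i/\La$. Let $B_{11}$ and $B_{22}$ be the diagonal blocks, of
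sizes $k$ and $N-k$, of $B=z(z-\Sigma G)^{-1}-1$. With high probability, uniformly in
$\Sigma$, either $\Sigma G$ has an eigenvalue in $\Omega$, or
\begin{equation}
\sup_{\Omega'}|B_{22}|_*\leq N\La\,e^{CL^{3/4}}\qquad\mbox{and}\qquad
\sup_{\Omega'}|B_{11}|_*\leq N^{C\ep}.
\label{Bbound}
\end{equation}

\head{Proof} Fix $z$ and a unit vector $v$, and let $D_s=1+(s-1)vv^\dagger$. The
characteristic polynomial of $\Sigma GD_s$ is affine in $s$, so that
\begin{equation}
\det[z-\Sigma GD_s]=\det[z-\Sigma GD_0]\,(1+s\beta),\qquad
v^\dagger Bv=-\frac{\beta}{1+\beta},
\end{equation}
for a random number $\beta$. The replacement $G\to GD_{e^{i\vartheta}}$ preserves the law
of $G$ and multiplies $\beta$ by $e^{i\vartheta}$. The argument $\vartheta$ of $\beta$ is
therefore uniform and independent of $|\beta|$. Averaging the logarithm gives
\begin{equation}
\E\log^+|s\beta|=\Phi(D_s\Sigma)-\Phi(D_0\Sigma)\leq\Phi(D_s\Sigma).
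\label{beta}
\end{equation}
From $|1+\beta|\geq\max(1,|\beta|)\,|\sin\vartheta|$ we also have
\begin{equation}
|v^\dagger Bv|\leq\min(1,|\beta|)/|\sin\vartheta| .
\label{sin}
\end{equation}

First let $v$ be supported on the last $N-k$ coordinates, and let $s=\theta_1/(2\La)$. By
eq.~(\ref{dom}) the right-hand side of eq.~(\ref{beta}) is at most $2\hat\Phi$. If
$|s\beta|\leq2$, then $s|v^\dagger Bv|\leq4$. If $|s\beta|>2$, we use eq.~(\ref{sin}) and
$\E\log(1/|\sin\vartheta|)=\log2$. Together these give
$\E\log^+(s|v^\dagger Bv|/4)\leq4\hat\Phi$. We average over $v$ and use
eq.~(\ref{forms}) to get
\begin{equation}
\E\log^+\frac{|B_{22}|_*}{CN\La}\leq C\hat\Phi .
\end{equation}
By eq.~(\ref{intPhi}), the integral of this logarithm over $\Omega$ is at most $L^{1/4}$
with high probability. If there is no eigenvalue in $\Omega$, the logarithm is
subharmonic there. Its supremum on $\Omega'$ is then at most $CL^{1/2}$ times the
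integral. This is the first bound.

Next let $v$ be supported on the first $k$ coordinates, and let $s=1+\eta$. Again
eq.~(\ref{dom}) applies, and eq.~(\ref{beta}) gives
$\PP(|\beta|>1-\eta/4)\leq C\hat\Phi/\eta$. Outside this event
$|v^\dagger Bv|\leq4/\eta$. Since $|\sin\vartheta|^{-1/2}$ is integrable,
eq.~(\ref{sin}) yields
\begin{equation}
\E\big(|v^\dagger Bv|^{1/2}-2\eta^{-1/2}\big)_+\leq C\hat\Phi/\eta .
\end{equation}
The function under the expectation is again subharmonic away from the eigenvalues. We sum
it over the $O(k^2)$ vectors needed to recover the entries of $B_{11}$ by polarization.
Markov's inequality and the mean value inequality give the second bound.
\hfill$\square$

\medskip
We will use the first bound in the following way. Let $B(\zeta)$ be a random matrix
function of size $n\asymp N$, whose law is invariant under unitary conjugation. Let
$\mathcal A$ be the event that it is holomorphic on $\Omega'$ with
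$|B|_*\leq N\La e^{CL^{3/4}}$. Let $v,v'$ be vectors of length at most two, independent
of $B$. Polarization, eq.~(\ref{forms}) and Cauchy's estimate for the derivative give
$\E[{\bf 1}_{\mathcal A}\|v^\dagger Bv'\|^q]\leq N^{1+o(1)}\La^q$, because $\CC$ has
length at most $N$. Hence
\begin{equation}
\PP\big(\mathcal A,\ \|v^\dagger Bv'\|>N^{4/q}\La\big)\leq N^{-3+o(1)} .
\label{entry}
\end{equation}
If $v\perp v'$ we may subtract the trace from $B$. In that case it is enough to bound
$(\tr BB^\dagger)^{1/2}$ in the definition of $\mathcal A$.

\subsection{The coupling}

By the singular value decomposition of $S$, the spectrum of $M$ has the same law as that
of $\Sigma G$. Here $\Sigma=\diag(\mathsf s,1)$ and $\mathsf s=\diag(s_1,\ldots,s_k)$ is
independent of $G$. The upper right $k\times(N-k)$ block of $G$ can be written as
$\mathsf P\,\Pi\,W$, where $\mathsf P$ is positive, $\Pi=(1_k,0)$ and $W$ is unitary.
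Conjugation by $\diag(1,W)$ does not change the law of the last $N-k$ rows.

For $A+Y$ we conjugate by a permutation and by a diagonal unitary matrix, which preserves
$\|R\|_p$. This brings the large entries to the positions $(i,k+i)$ and makes them
positive. We may thus take
\begin{equation}
M=\begin{pmatrix}\mathsf s\,\mathsf g&V\\ U&H\end{pmatrix},\quad
A+Y=\begin{pmatrix}\mathsf g'&V'\\ U&H\end{pmatrix},\qquad
V=\mathsf s\,\mathsf P\,\Pi,\quad V'=\La^{-1}\Theta\,\Pi+Y_{12},
\label{blocks}
\end{equation}
with the {\it same} Gaussian blocks $U$ and $H$, independent of the first $k$ rows. With
high probability the entries of $\mathsf g,\mathsf g',Y_{12},U$ are at most
$N^{-1/2}\log N$, and $\mathsf P=1+O(N^{-c})$. By eq.~(\ref{sing}) we then have
$\La\,\mathsf s\,\mathsf P=\Theta+O(N^{-c})$.

By Proposition 1 and eq.~(\ref{sing}), the bounds (\ref{Bbound}) hold for $M$ with high
probability. We also apply the Lemma with all $s_i=0$, in which case $B_{22}=zR_H-1$ with
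$R_H=(z-H)^{-1}$. By \cite{Kos}, the squared spectral radius of $H$ is at most
$\sigma^2(1+N^{-1/2}\log N)$ with high probability. In view of eq.~(\ref{trunc}), $H$
then has no eigenvalue in $\Omega$. So the first bound in eq.~(\ref{Bbound}) holds for
$zR_H-1$.

In the rest of this Section $O(\cdot)$ refers to the norm $\|\cdot\|$ of each matrix
element, and all statements hold with high probability. Consider the list of the
coordinate vectors, the columns of $U$ and the columns of $Y_{12}^\dagger$. They have
length at most two, and their mutual scalar products are at most
$N^{-1/2}\log N\leq\La$. By eq.~(\ref{entry}) and a union bound,
\begin{equation}
v^\dagger R_Hv'=O(N^{4/q}\La)\quad\mbox{for distinct $v,v'$ in the list},\qquad
(R_H)_{jj}=O(N^{4/q}).
\label{RH}
\end{equation}

Let $T=z-\mathsf s\mathsf g-VR_HU$ and $T'=z-\mathsf g'-V'R_HU$ be the two Schur
complements. Then
\begin{equation}
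T-T'=\mathsf g'-\mathsf s\mathsf g+(\La^{-1}\Theta-\mathsf s\mathsf P)\,\Pi R_HU
+Y_{12}R_HU=O(N^{-c}).
\end{equation}
Moreover $T^{-1}=(1+B_{11})/z=O(N^{C\ep})$, by eq.~(\ref{Bbound}) and Cauchy's estimate.
A Neumann series gives $T'^{-1}=T^{-1}+O(N^{-c})$, and on $\CC$
\begin{equation}
\left|\frac{\det[z-A-Y]}{\det[z-M]}-1\right|=\big|\det[T^{-1}T']-1\big|\leq N^{-c}.
\end{equation}
This is the first claim of Proposition 2. For the second we use
\begin{equation}
R(A+Y)=\begin{pmatrix}T'^{-1}&T'^{-1}V'R_H\\
R_HUT'^{-1}&R_H+R_HUT'^{-1}V'R_H\end{pmatrix}
\end{equation}
and the same formula for $M$. Call the indices $1,\ldots,2k$ special. By eq.~(\ref{RH}),
the entries of $V'R_H$ are $O(N^{C\ep}/\La)$ in the special columns and $O(N^{C\ep})$ in
the others. In the latter columns $(V'-V)R_H=O(N^{-c})$. Therefore
\begin{equation}
R(A+Y)_{ij}=\begin{cases}
O(N^{C\ep}/\La)&\mbox{if $i$ and $j$ are special},\\
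R(M)_{ij}+O(N^{-c}\La)&\mbox{if neither is special and $i\neq j$},\\
O(N^{C\ep})&\mbox{otherwise}.
\end{cases}
\end{equation}
The law of $M$ in eq.~(\ref{blocks}) is invariant under unitary conjugation of the last
$N-2k$ coordinates. The Hilbert--Schmidt norm of the corresponding block of $zR(M)-1$ is
at most $|B_{22}|_*$. So eq.~(\ref{entry}) gives $R(M)_{ij}=O(N^{4/q}\La)$ in the second
case. Altogether
\begin{equation}
\|R(A+Y)\|_p^p\leq N^{C\ep}\La^{-p}+CN^{2+4p/q}\La^p+N^{1+C\ep}\leq Q ,
\end{equation}
by eq.~(\ref{scales}) and the choice of $q$. This proves Proposition 2.

\section{Universality in the small entries}\label{univ}

It remains to prove Proposition 3. In this Section $J$ denotes an arbitrary matrix. Let
$\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and to zero
on $[2,\infty]$. We define
\begin{equation}
Z(J)\equiv Q^{-1/p}\|R\|_p,\qquad F(J)\equiv f(J)\,\chi(Z(J)).
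\end{equation}
It suffices to show that $\E F(A+X)\geq\E F(A+Y)-o(1)$.

\subsection{Changing one entry}

Let $R_{\cdot a}$ and $R_{b\cdot}$ denote a column and a row of $R$, and put
\begin{equation}
\lambda_{ab}(J)\equiv\|R_{ba}\|+Q^{-1/p}\,\|R_{\cdot a}\|_p\,\|R_{b\cdot}\|_p .
\end{equation}
The sum of the $p$-th powers of the second term over $a,b$ factorizes. Hence
$\sum_{a,b}\lambda_{ab}^p\leq2^pQ\,(Z^p+Z^{2p})$. So there is a number $h_0$, a constant
multiple of $Q^{-1/p}$, such that
\begin{equation}
\sum_{a,b}\lambda_{ab}^p\leq CQ\quad\mbox{and}\quad h_0\lambda_{ab}\leq\tfrac12
\qquad\mbox{whenever } Z\leq4 .
\label{closure}
\end{equation}
Let $J'=J+he_{ab}$ with $|h|\lambda\leq\frac12$, where $\lambda=\lambda_{ab}(J)$. By
eq.~(\ref{rank1}), $J'$ has no eigenvalue on $\CC$, and
\begin{equation}
R(J')=R+\frac{h}{1-hR_{ba}}\,R_{\cdot a}R_{b\cdot}\ .
\label{SM}
\end{equation}
We have $\|R_{\cdot a}R_{b\cdot}\|_p\leq Q^{1/p}\lambda$. The column $a$ and the row $b$
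of the resolvent are simply divided by $1-hR_{ba}$. It follows that
\begin{equation}
|Z(J')-Z(J)|\leq2|h|\lambda\leq1,\qquad \lambda\leq\tfrac94\,\lambda_{ab}(J').
\label{stab}
\end{equation}

We claim that if $Z(J)\leq3$, then for {\it all} complex $h$
\begin{equation}
F(J+he_{ab})=F(J)+F_1(h)+F_2(h)+O(|h\lambda|^p),
\label{taylor}
\end{equation}
where $F_m$ is a homogeneous polynomial of degree $m$ in $h,\bar h$ with
$|F_m(h)|\leq C|h\lambda|^m$.

Since $q$ is even, $\|\varphi\|^q$ is the diagonal of a real $q$-linear form, which is
bounded by H\"older's inequality. The $m$-th derivative of $\|\varphi\|^p$ at
$\varphi\neq0$ therefore has norm at most $C\|\varphi\|^{p-m}$ for $m\leq3$. Thus
$\|\varphi+\psi\|^p$ differs from its second order Taylor polynomial by $O(\|\psi\|^p)$.
For $\|\psi\|\leq\|\varphi\|/2$ this follows from the bound on the third derivative and
$p\leq3$. Otherwise every term is $O(\|\psi\|^p)$.

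We sum this over the matrix elements and use H\"older's inequality again. Then $Z^p$ has
a second order expansion in the increment of $R$, measured in the norm
$Q^{-1/p}\|\cdot\|_p$. Its coefficients are bounded and its remainder has order $p$. For
$|h|\lambda\leq\frac12$, eq.~(\ref{SM}) shows that the increment is
$(h+h^2R_{ba})R_{\cdot a}R_{b\cdot}+O(|h\lambda|^3)$ in that norm. Since $\chi(Z)$ is a
smooth function of $Z^p$, it has an expansion of the form (\ref{taylor}). So has $f$, by
eq.~(\ref{arg}) with $D=1-hR_{ba}$. Multiplying the two expansions proves the claim for
$|h|\lambda\leq\frac12$. For larger $h$ all terms in eq.~(\ref{taylor}) are
$O(|h\lambda|^p)$, because $0\leq F\leq1$.

\subsection{Interpolation}

For $0\leq s\leq1$ let $J^s$ have independent entries, equal to $A_{ab}+X_{ab}$ with
probability $s$ and to $A_{ab}+Y_{ab}$ otherwise. Let $J^{s,ab}$ be $J^s$ with the entry
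$(a,b)$ replaced by $A_{ab}$. Then
\begin{equation}
\frac{d}{ds}\E F(J^s)=\sum_{a,b}
\E\big[F(J^{s,ab}+X_{ab}e_{ab})-F(J^{s,ab}+Y_{ab}e_{ab})\big].
\label{deriv}
\end{equation}
Put $m_p=\max_{a,b}\E|X_{ab}|^p$. By Jensen's inequality $N^{-p/2}\leq Cm_p$, and hence
$\E|Y_{ab}|^p\leq Cm_p$. By eqs.~(\ref{trunc}) and (\ref{Q}),
\begin{equation}
Qm_p\leq CN^{-\ep(p-\al)/4}.
\label{small}
\end{equation}
In particular $h_0\sqrt N$ grows at least like a power of $N$. We bound each term of
eq.~(\ref{deriv}) from below, conditionally on $J^{s,ab}$.

Suppose first that $Z(J^{s,ab})>3$. Then $F(J^{s,ab}+he_{ab})=0$ for all $|h|\leq h_0$.
Otherwise this matrix would have $Z\leq2$, and eqs.~(\ref{closure}) and (\ref{stab}),
applied to the change $-h$, would give $Z(J^{s,ab})\leq3$. Since $F\geq0$, the term is at
least $-\PP(|Y_{ab}|>h_0)$. The sum of these Gaussian probabilities tends to zero.
Because we only seek a lower bound, we do not have to control the effect of a large
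$X_{ab}$ on this event.

Suppose next that $Z(J^{s,ab})\leq3$. The moments of $X_{ab}$ and $Y_{ab}$ agree up to
order two. By eq.~(\ref{taylor}) the term is $O(m_p\,\lambda_{ab}(J^{s,ab})^p)$. By
Chebyshev's inequality $|J^s_{ab}-A_{ab}|\leq h_0$ with probability at least $\frac12$,
independently of $J^{s,ab}$. On that event eq.~(\ref{stab}) applies. Hence
\begin{equation}
\sum_{a,b}\E\big[\lambda_{ab}(J^{s,ab})^p\,{\bf 1}\{Z(J^{s,ab})\leq3\}\big]
\leq C\,\E\Big[{\bf 1}\{Z(J^s)\leq4\}\sum_{a,b}\lambda_{ab}(J^s)^p\Big]\leq CQ .
\end{equation}
We conclude that the derivative (\ref{deriv}) is at least $-CQm_p-o(1)$, uniformly in
$s$. Integration over $s$ and eq.~(\ref{small}) prove Proposition 3. The proof of the
Theorem is now complete.

\section{Conclusions}\label{concl}

We have determined the edge of the spectrum for complex matrices with independent,
identically distributed entries that are invariant under multiplication by $i$ and have a
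power tail with exponent $2<\al\leq8/3$. The largest entries define a random entire
function $\Psi$, which takes the place of the Gaussian BMN limit of the Ginibre ensemble.
Its values on the positive axis give the kernel of the limiting determinantal process.
Its first negative zero gives the spectral radius to leading order, and its derivative at
that zero enters the next correction. None of this is visible in the full average of two
characteristic polynomials.

The symmetry of the entries served only to keep $\E X_{ab}$ and $\E X_{ab}^2$ equal to
zero after truncation. We have not removed this assumption, and in particular we have not
treated real matrices. For these we expect the same kernel away from $z_0=\pm1$ and a
different process at these two points. The borderline $\al=2$ is also left open, since the
interval for the exponent $p$ closes there.

\begin{thebibliography}{99}
\bibitem{AV} G. Akemann and G. Vernizzi, {\it Characteristic polynomials of complex
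random matrix models}, Nucl. Phys. B 660 (2003) 532, hep-th/0212051.
\bibitem{Gin} J. Ginibre, J. Math. Phys. 6 (1965) 440.
\bibitem{BMN} D. Berenstein, J. Maldacena and H. Nastase, JHEP 04 (2002) 013.
\bibitem{TV10} T. Tao and V. Vu, with an appendix by M. Krishnapur, Ann. Probab. 38
(2010) 2023.
\bibitem{BCG} C. Bordenave, D. Chafa\"\i\ and D. Garc\'\i a-Zelada, Probab. Theory Relat.
Fields 182 (2022) 1163.
\bibitem{BCCT} C. Bordenave, P. Caputo, D. Chafa\"\i\ and K. Tikhomirov, Ann. Probab. 46
(2018) 2268.
\bibitem{Han} Y. Han, {\it Finite rank perturbation of non-Hermitian random matrices:
heavy tail and sparse regimes}, arXiv:2407.21543.
\bibitem{BCC} C. Bordenave, P. Caputo and D. Chafa\"\i, {\it Spectrum of non-Hermitian
heavy tailed random matrices}, arXiv:1006.1713.
\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, {\it Edge universality for
non-Hermitian random matrices}, arXiv:1908.00969.
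\bibitem{TV15} T. Tao and V. Vu, Ann. Probab. 43 (2015) 782.
\bibitem{He} Y. He, {\it Edge universality of sparse Erd\H os--R\'enyi digraphs},
arXiv:2304.04723.
\bibitem{Rider} B. Rider, J. Phys. A 36 (2003) 3401.
\bibitem{CEX} G. Cipolloni, L. Erd\H os and Y. Xu, arXiv:2312.08325.
\bibitem{Osman} M. Osman, {\it Bulk universality for sparse complex non-Hermitian random
matrices}, arXiv:2508.03631.
\bibitem{LY} J. O. Lee and J. Yin, Duke Math. J. 163 (2014) 117.
\bibitem{Sos} A. Soshnikov, Electron. Commun. Probab. 9 (2004) 82.
\bibitem{ABP} A. Auffinger, G. Ben Arous and S. P\'ech\'e, Ann. Inst. H. Poincar\'e
Probab. Statist. 45 (2009) 589.
\bibitem{Tao} T. Tao, Probab. Theory Relat. Fields 155 (2013) 231.
\bibitem{KK} M. Kieburg and H. K\"osters, {\it Exact relation between singular value and
eigenvalue statistics}, arXiv:1601.02586.
\bibitem{Cha} S. Chatterjee, Ann. Probab. 34 (2006) 2061.
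\bibitem{KY} A. Knowles and J. Yin, Probab. Theory Relat. Fields 169 (2017) 257.
\bibitem{TV11} T. Tao and V. Vu, Acta Math. 206 (2011) 127.
\bibitem{Sch} I. J. Schoenberg, J. Analyse Math. 1 (1951) 331.
\bibitem{Kos} E. Kostlan, Linear Algebra Appl. 162--164 (1992) 385.
\end{thebibliography}

\end{document}
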